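# Invariant Representations Transfer: A Smoothed Analysis of Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to domain adaptation is to learn features on which the source error is low and the two domains look alike. The bound behind this approach has a third term, $\lambda$, which depends on the features, cannot be measured without target labels, and can be maximal when the other two vanish. We show that this failure is unstable. After a small, smooth, random perturbation of an arbitrary distribution underlying the two domains, the bound holds with no $\lambda$, for all sufficiently wide linear projections at once, at the cost of a factor multiplying the $\mathcal A$-distance. This determines the smoothed sample complexity of the problem. If the domains share $k$ of $m$ latent dimensions, then $m^{\Theta(\log m/\log k)}$ examples are sufficient, and they are necessary for every algorithm. We also give a bound for nonlinear representations. For every finite-dimensional architecture, exact invariance of atomless features almost surely implies equal source and target error.

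## 1 Introduction

Suppose that a classifier trained on one kind of data, the *source*, must be used on another, the *target*, for which nobody has supplied labels. A natural plan is to find features that predict the source labels and do not reveal which domain an example came from.

Ben-David, Blitzer, Crammer and Pereira [1] gave this plan its theory. For a fixed representation, they bounded the target error by the source error, plus a distance between the feature distributions, plus the error $\lambda$ of the best classifier for both domains together. (Their argument requires the distance to be taken over symmetric differences of classifiers, as in [2].) They proposed to *learn* a linear projection by minimizing the first two terms. They also expressed the belief that problems with large $\lambda$ are not met in practice. Their proposal grew into domain-adversarial training [7].

The bound does not justify the proposal, because learning the representation changes $\lambda$. A representation can match the domains perfectly while placing positive target examples on top of negative source examples [11, 19]. In the worst case no algorithm can detect this [3], and refined bounds for learned representations retain a term that depends on target labels [6, 11].

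We ask whether such examples survive a small perturbation, in the spirit of smoothed analysis [12, 14]. We start from an arbitrary distribution on $m$ latent variables that generate both domains. We add a little noise and multiply the density by a smooth random function close to 1. We then prove three things.

- **The term $\lambda$ can be removed.** With overwhelming probability, every linear projection onto $k\ge\log^2m$ independent features and every linear classifier $h$ satisfy $\epsilon_T(h)\le\epsilon_S(h)+\Lambda\,d_{\mathcal H}$. For perturbations of inverse polynomial size, $\Lambda=m^{O(\log m/\log k)}$. The algorithm proposed in [1] therefore succeeds.
- **The exponent is optimal up to a constant.** With $m^{c\log m/\log k}$ examples, no algorithm does noticeably better than guessing. Thus polynomially many examples suffice exactly when $k=m^{\Omega(1)}$.
- **The phenomenon is not confined to linear maps.** We give a bound with a quasi-polynomial factor for smooth source features and arbitrary target features. We also give an almost sure statement for all finite-dimensional architectures.

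Section 2 defines the model. Section 3 proves the main bound, and Section 4 shows how to compute it. Section 5 proves the lower bound, and Section 6 treats nonlinear representations. We discuss related work and limitations in Section 7 and conclude in Section 8.

## 2 Background and Problem Setup

A problem consists of a latent vector $\omega\in\mathbb R^m$ with distribution $\nu$, a label $y\in\{0,1\}$ with an arbitrary conditional law given $\omega$, and two maps $x_S,x_T$ into an instance space. The learner receives labeled source examples $(x_S(\omega),y)$ and unlabeled examples $x_S(\omega)$ and $x_T(\omega)$. Every example uses a fresh $\omega$, so the learner never sees a corresponding pair. It knows neither $\nu$ nor the two maps.

The problem is *linear* if $x_S$ and $x_T$ are linear. Either map may ignore some latent directions, so each domain can have its own nuisance variables, with arbitrary dependence on the rest. The two domains have equal class proportions. Without this, invariance is known to be harmful [19].

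A representation $\mathcal R$ maps instances to $\mathbb R^k$. We write
$$U=\mathcal R\circ x_S,\qquad V=\mathcal R\circ x_T$$
for the source and target features, and call $\mathcal R$ *aligned* if $U=V$. In the linear case $U$ and $V$ are $k\times m$ matrices, and $\mathcal R$ has *width* $k$ if $U$ has rank $k$. Width can be checked on unlabeled source data.

The errors of a classifier $h$ are $\epsilon_S(h)=\Pr[h(U)\ne y]$ and $\epsilon_T(h)=\Pr[h(V)\ne y]$. Let $\mathcal H$ be the class of affine threshold functions on $\mathbb R^k$. As in [1], the $\mathcal A$-distance is
$$d_{\mathcal H}(\mathcal R)=2\sup_{h\in\mathcal H}\big|\Pr[h(U)=1]-\Pr[h(V)=1]\big|.$$
An aligned representation has distance zero. Our question is whether the converse holds, and how stably.

Logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line, and $m$ is assumed larger than an absolute constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the unit ball of $\mathbb R^m$.

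### 2.1 Smoothed domain adaptation

Fix $0<\tau\le1/4$ and $0<\sigma\le1/(4\sqrt m)$. An adversary chooses the two maps, the labeling rule, and any random vector $\omega_0$ with $|\omega_0|\le1/2$. The distribution $\nu$ is then formed in two steps.

1. *Noise.* Let $\mu$ be the law of $\omega_0+\tau g/\sqrt m$ conditioned on $\mathbb B$, where $g$ is an independent standard Gaussian vector. The conditioning removes mass at most $\Pr[|g|>2\sqrt m]\le e^{-m/2}$.
2. *Reweighting.* Draw a centered Gaussian process $s$ with covariance $\sigma^2e^{-|\omega-\omega'|^2/2}$. On the event $\mathcal G=\{\sup_{\mathbb B}|s|\le1/2\}$, let $\nu$ be proportional to $(1+s)\mu$. Otherwise let $\nu=\mu$.

Aligned representations remain aligned. Noise alone would not suffice: when $\omega_0=0$, the features $U$ and $-U$ have the same law under $\mu$.

Since $\mathrm E(s(\omega)-s(\omega'))^2\le\sigma^2|\omega-\omega'|^2$, the Sudakov–Fernique inequality gives $\mathrm E\sup_{\mathbb B}s\le\sigma\sqrt m\le1/4$. Gaussian concentration then gives $\Pr[\mathcal G]\ge1-2e^{-m/2}$ (see [17] for both tools). On $\mathcal G$ we have $1/3\le d\nu/d\mu\le3$. Consequently,
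$$\text{for every unit vector }u,\text{ the density of }u\cdot\omega\text{ under }\nu\text{ is at most }3\sqrt m/\tau.\tag{1}$$

We use the expansion
$$s=\sigma\sum_a\xi_a\psi_a,\qquad \psi_a(\omega)=e^{-|\omega|^2/2}\,\omega^a/\sqrt{a!},$$
where $a$ ranges over multi-indices and the $\xi_a$ are independent standard Gaussians. In any dimension, $\psi(\omega)=(\psi_a(\omega))_a$ is a unit vector of $\ell^2$, and $\langle\psi(\omega),\psi(\omega')\rangle=e^{-|\omega-\omega'|^2/2}$.

For $f\in L^2(\mu)$ put $\Delta(f)=\int f\,(1+s)\,d\mu$. These variables are jointly Gaussian, and
$$\operatorname{Var}\Delta(f)=\sigma^2\sum_a\Big(\int f\psi_a\,d\mu\Big)^2.\tag{2}$$
On $\mathcal G$ we have $\mathrm E_\nu f=\Delta(f)/\Delta(1)$ and $1/2\le\Delta(1)\le3/2$.

## 3 Generalization Bounds for Learned Projections

The proof compares two counts. A linear representation determines $2km$ numbers, the entries of $U$ and $V$. We show that if it is misaligned in even one direction, it must satisfy $m^3$ nondegenerate random equations in order to look invariant.

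### 3.1 Polynomial witnesses

We first show that the perturbation moves the mean of every polynomial of low degree.

**Lemma 1** *If $f$ is a polynomial on $\mathbb R^m$ of degree at most $j$, where $1\le j\le\log m$, then*
$$\sqrt{\operatorname{Var}\Delta(f)}\ \ge\ \sigma(\tau/m)^{Cj}\sup_{|\omega|\le2}|f(\omega)|.$$

**Proof:** Let $[f]$ be the sum of the absolute values of the coefficients $f_a$ of $f$. Fix $\omega_0$ and put $\tilde f(g)=f(\omega_0+\tau g/\sqrt m)$.

The expansion of $\tilde f$ in orthonormal Hermite polynomials has at most $(m+1)^j$ terms, and each of these polynomials has coefficient sum at most $j^j$. Substituting $g=\sqrt m(\omega-\omega_0)/\tau$ multiplies coefficient sums by at most $(2\sqrt m/\tau)^j$. Hence $[f]^2\le(m/\tau)^{Cj}\,\mathrm E\tilde f^2$.

Gaussian hypercontractivity [10] states that $\mathrm E\tilde f^4\le9^j(\mathrm E\tilde f^2)^2$. By Cauchy–Schwarz, the event $|g|>2\sqrt m$ contributes at most a fraction $3^je^{-m/4}\le1/2$ of $\mathrm E\tilde f^2$. Outside this event $\omega\in\mathbb B$. Averaging over $\omega_0$ gives
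$$\int f^2\,d\mu\ge(\tau/m)^{Cj}[f]^2.$$
On the other hand, by (2),
$$\frac12\int f^2d\mu\le\int f^2e^{-|\omega|^2/2}d\mu=\sum_af_a\sqrt{a!}\int f\psi_a\,d\mu\le\frac{j^{j/2}[f]}{\sigma}\sqrt{\operatorname{Var}\Delta(f)}.$$
The lemma follows because $\sup_{|\omega|\le2}|f|\le2^j[f]$. ∎

Next, linear discriminators control products of affine functions.

**Lemma 2** *Let $p=\ell_1\cdots\ell_j$, where each $\ell_i$ is affine and bounded by $B$ in absolute value on the features of both domains. Then $|\mathrm E_\nu p(U)-\mathrm E_\nu p(V)|\le(eB)^jd_{\mathcal H}(\mathcal R)$.*

**Proof:** By polarization,
$$p=\frac1{2^jj!}\sum_{\eta\in\{\pm1\}^j}\eta_1\cdots\eta_j\Big(\sum_i\eta_i\ell_i\Big)^j.$$
The source and target distribution functions of $\sum_i\eta_i\ell_i$ differ by at most $d_{\mathcal H}/2$. The function $t^j$ has total variation $2(jB)^j$ on $[-jB,jB]$. Integration by parts therefore bounds the difference of the means of each power by $(jB)^jd_{\mathcal H}$. Finally, $j^j/j!\le e^j$. ∎

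The last lemma turns one misaligned direction into many linearly independent witnesses.

**Lemma 3** *Let $U$ have orthonormal rows, and let $V=U+tW$ with $\|W\|=1$ and $t>0$. There are polynomials $p_I$ on $\mathbb R^k$, indexed by the $(j-1)$-subsets $I$ of $\{1,\dots,k-2\}$, with the following properties. Each is a product of $j$ affine functions, whose gradients have norm at most $\sqrt k$ and whose constant terms have absolute value at most $\sqrt k(1+t)$. The functions $f_I=(p_I\circ U-p_I\circ V)/t$ satisfy*
$$\sup_{|\omega|\le2}\Big|\sum_Ic_If_I(\omega)\Big|\ge|c|\qquad\text{for every vector }c.$$

**Proof:** Choose a unit vector $\omega_1$ with $|W\omega_1|=1$, and put $\theta=-W\omega_1$. Choose orthonormal $e_1,\dots,e_{k-2}\in\mathbb R^k$ orthogonal to both $\theta$ and $UV^\top\theta$. Define
$$\ell(z)=\theta\cdot(z-V\omega_1),\qquad p_I(z)=\ell(z)\prod_{i\in I}\big(\sqrt k\;e_i\cdot(z-U\omega_1)\big).$$
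For $\eta\in\{\pm1\}^{k-2}$ let $\omega_\eta=\omega_1+k^{-1/2}U^\top\sum_i\eta_ie_i$. Then $|\omega_\eta|\le2$, $\ell(V\omega_\eta)=0$ and $\ell(U\omega_\eta)=t$. It follows that $f_I(\omega_\eta)=\prod_{i\in I}\eta_i$. These characters are orthonormal, so the mean square of $\sum_Ic_If_I(\omega_\eta)$ over $\eta$ is $|c|^2$. ∎

### 3.2 Bound on the target error

**Theorem 1** *Let $\log^2m\le k\le m$ and*
$$\Lambda=\Big(\frac m{\sigma\tau}\Big)^{C\log m/\log k}.$$
*For every linear problem, the following holds with probability at least $1-3e^{-m/2}$ over the perturbation. For every linear representation $\mathcal R$ of width $k$ and every $h\in\mathcal H$,*
$$|\epsilon_T(h)-\epsilon_S(h)|\ \le\ \Pr_\nu[h(U)\ne h(V)]\ \le\ \Lambda\,d_{\mathcal H}(\mathcal R).$$

**Proof:** The first inequality is immediate. We prove the second in three steps.

*Normalization.* An invertible linear map of the feature space preserves $\mathcal H$ and $d_{\mathcal H}$, so we may assume that $U$ has orthonormal rows. Put $t=\|U-V\|$ and $T=1+24\sqrt m/\tau$. There is nothing to prove if $t=0$.

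Suppose that $t>T$. Some unit $\theta$ then has $|V^\top\theta|\ge T-1$, and (1) gives $\Pr[|\theta\cdot V\omega|\le1]\le1/2$. Since $|\theta\cdot U\omega|\le1$ always, $d_{\mathcal H}\ge1/2$ and the claim is trivial. It remains to consider $V=U+tW$ with $(U,W,t)$ in
$$\Theta=\{(U,W,t):UU^\top=I,\ \|W\|=1,\ 0<t\le T\}.$$

*A witness for every misalignment.* Let $j=1+\lceil6\log m/\log k\rceil$. For large $m$ we have $j\le\frac12\log m\le\frac12\sqrt k$, and so
$$\binom{k-2}{j-1}\ge\Big(\frac{k-2}{j-1}\Big)^{j-1}\ge k^{(j-1)/2}\ge m^3.$$
For each point of $\Theta$, keep $m^3$ of the polynomials of Lemma 3. Take $K=(m/(\sigma\tau))^{C_1j}$ with $C_1$ a large enough absolute constant. Then the following hold.

(a) At each point of $\Theta$, the Gaussian vector $(\Delta(f_I))_I$ has covariance at least $K^{-2}$ times the identity. This follows from Lemmas 1 and 3.

(b) If $p$ is any one of these polynomials, held fixed, and $\omega\in\mathbb B$, then
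$$(U,W,t)\mapsto\frac{p(U\omega)-p(U\omega+tW\omega)}t=-\int_0^1\nabla p(U\omega+utW\omega)\cdot W\omega\,du$$
is $K$-Lipschitz on $\Theta$. Indeed, the first two derivatives of $p$ are at most $(m/\tau)^{Cj}$ on the ball of radius $T+1$.

(c) For any such $p$ and any point of $\Theta$, the constant in Lemma 2 is at most $K$.

(d) $\Theta$ contains a net of mesh $K^{-3}/3$ with at most $(3K^4)^{3m^2}$ points. Indeed, it lies in a ball of radius $2\sqrt k+T$ in dimension $2km+1\le3m^2$.

By (a), the density of $(\Delta(f_I))_I$ is at most $(K/\sqrt{2\pi})^{m^3}$, whatever its mean. The probability that all its coordinates lie in $[-K^{-2},K^{-2}]$ is therefore at most $K^{-m^3}$. By (d), this happens at some net point with probability at most $K^{15m^2-m^3}\le e^{-m}$. Assume that it does not happen, and that $\mathcal G$ holds.

Given $(U,W,t)\in\Theta$, take a nearest net point and one of its polynomials $p$ whose coordinate exceeds $K^{-2}$ in absolute value. By (b) and $|1+s|\le3/2$,
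$$\big|\Delta\big((p\circ U-p\circ V)/t\big)\big|\ge K^{-2}-\tfrac32K\cdot\tfrac13K^{-3}=\tfrac12K^{-2}.$$
Dividing by $\Delta(1)\le3/2$ gives
$$|\mathrm E_\nu p(U)-\mathrm E_\nu p(V)|\ge\frac t{3K^2}.\tag{3}$$
By (c), $t\le3K^3d_{\mathcal H}(\mathcal R)$.

*From features to predictions.* A nonconstant $h$ thresholds $\theta\cdot z$ at some $b$, with $|\theta|=1$. It can differ on $U\omega$ and $V\omega$ only if $|\theta\cdot U\omega-b|\le t$. By (1), this has probability at most $6t\sqrt m/\tau$. Since $j\le8\log m/\log k$, the theorem follows. ∎

In particular, $\lambda\le2\inf_h\epsilon_S(h)+\Lambda d_{\mathcal H}(\mathcal R)$. The unobservable term of [1] is controlled by the two observable ones. Because this holds for all $\mathcal R$ at once, we may choose $\mathcal R$ from the data. In the next theorem, hats denote empirical quantities.

**Theorem 2** *Assume the event of Theorem 1. Draw $n$ labeled source examples and $n'$ unlabeled examples from each domain, and put*
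$$\beta=C\sqrt{\frac{m+\log(1/\delta)}n}+C\Lambda\sqrt{\frac{m+\log(1/\delta)}{n'}}.$$
*With probability at least $1-\delta$, every linear $\mathcal R$ of width $k$ and every $h\in\mathcal H$ satisfy*
$$\epsilon_T(h)\le\hat\epsilon_S(h)+\Lambda\hat d_{\mathcal H}(\mathcal R)+\beta.$$
*If some aligned representation of width $k$ admits a classifier in $\mathcal H$ with error $\epsilon^*$, then any minimizer of the right side has target error at most $\epsilon^*+2\beta$.*

**Proof:** The functions $h\circ U$ and $h\circ V$ are halfspaces of $\mathbb R^m$, a class of VC-dimension $m+1$. The VC inequality [17] bounds all deviations of empirical frequencies or errors on $N$ examples by $C\sqrt{(m+\log(1/\delta))/N}$, with probability at least $1-\delta/3$. Apply it to the three samples. Then $\hat\epsilon_S+\Lambda\hat d_{\mathcal H}$ is uniformly within $\beta$ of $\epsilon_S+\Lambda d_{\mathcal H}$, and Theorem 1 gives the first claim. For the second, compare the minimizer with the aligned representation, whose distance is zero. ∎

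For inverse polynomial $\sigma$ and $\tau$, excess target error $\varepsilon$ thus costs $O(m/\varepsilon^2)$ source labels and $m^{O(\log m/\log k)}/\varepsilon^2$ unlabeled examples. No target labels are used.

## 4 Computing the Bound

The $\mathcal A$-distance for hyperplanes is NP-hard to compute, and the convex proxy used in [1] does not give a valid bound. In the smoothed setting there is an efficient proxy that does. With $j$ as in the proof of Theorem 1, define
$$d_{\rm mom}(\mathcal R)=\max_{|a|\le j}\big|\mathrm E_\nu(U\omega)^a-\mathrm E_\nu(V\omega)^a\big|,$$
where $|a|$ is the total degree. There are at most $(k+1)^j\le3m^8$ monomials, so the empirical value is computable in time polynomial in $m$ and the size of the sample. Moment matching is already used for adaptation [18].

Call $\mathcal R$ *whitened* if the feature covariance in each domain has all its eigenvalues in $[1/2,2]$. Every aligned representation of width $k$ can be whitened by a linear map.

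**Corollary 1** *On the event of Theorem 1, every whitened linear $\mathcal R$ and every $h\in\mathcal H$ satisfy $|\epsilon_T(h)-\epsilon_S(h)|\le\Lambda\,d_{\rm mom}(\mathcal R)$, after enlarging the constant in $\Lambda$.*

**Proof:** A real variable with density at most $M$ has variance at least $1/(12M^2)$. By (1), $\kappa^2I\preceq\operatorname{Cov}_\nu(\omega)\preceq I$ with $\kappa=\tau/(12\sqrt m)$. Hence $\|V\|\le\sqrt2/\kappa$, and $G=(UU^\top)^{-1/2}$ has norm at most $\sqrt2$.

The matrix $GU$ has orthonormal rows, and $t=\|GU-GV\|\le1+2/\kappa=T$. If $t>0$, apply (3) to this pair. The polynomial $z\mapsto p(Gz)$ has degree at most $j$ and coefficient sum at most $(m/\tau)^{Cj}$. Therefore $t\le3K^2(m/\tau)^{Cj}d_{\rm mom}(\mathcal R)$. The last step of the proof of Theorem 1 completes the argument. ∎

## 5 A Matching Lower Bound

The factor $\Lambda$ is superpolynomial when $k=m^{o(1)}$. We now show that this reflects a cost that every method must pay, whether or not it learns a representation.

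**Theorem 3** *Let $m=2D-k$ with $\log^2m\le k\le m^{1/10}$, and fix any permitted $\sigma$ and $\tau$. Consider any learner that receives $N$ labeled source examples and $N$ unlabeled target examples, where*
$$N\le m^{\log m/(24\log k)},$$
*and outputs an arbitrary classifier. There is a linear problem with an aligned representation of width $k$, on which a linear classifier has error zero, such that the learner's expected target error is at least $1/2-Cm^{-1/5}$. The expectation is over the perturbation, the samples and the learner's randomness.*

**Proof:** Take $\omega_0=0$ and write $\omega=(z,u,v)\in\mathbb R^k\times\mathbb R^{D-k}\times\mathbb R^{D-k}$. For an orthogonal $D\times D$ matrix $Q$, define instances in $\mathbb R^D\times\mathbb R^D$ and labels by
$$x_S=\big((z,u),0\big),\qquad x_T=\big(0,Q(z,v)\big),\qquad y=1[z_1>0].$$
The map sending $(x_1,x_2)$ to the first $k$ coordinates of $x_1+Q^\top x_2$ is aligned, and its first coordinate determines the label. We draw $Q$ from the Haar measure and bound the average error, which suffices. Identify each domain with $\mathbb R^D$. The label of a target point $x$ is then $1[w\cdot x>0]$, where $w$ is the first column of $Q$.

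We show that the target sample is essentially independent of $w$, and that the source sample conveys far fewer than $D$ bits about it.

*Approximating the two domains.* Let $\Gamma$ denote the centered Gaussian measure with variance $\tau^2/m$ per coordinate, in any dimension. For $f\in L^1(\Gamma)$, let $\Gamma_f$ be the probability measure with density proportional to $(1+f)_+$, or $\Gamma$ if this function vanishes. If a probability measure has density proportional to $G\ge0$, with $\int G\,d\Gamma\ge1/4$, then its $L^1$ distance from $\Gamma_f$ is at most
$$\frac{2\,\|G-(1+f)_+\|_{L^1(\Gamma)}}{\int G\,d\Gamma}\le8\,\|G-1-f\|_{L^1(\Gamma)}.\tag{4}$$

Put $s_S(z,u)=\int s\,d\Gamma(v)$ and $s_T(z,v)=\int s\,d\Gamma(u)$. On $\mathcal G$, the source density is proportional to $G=\int1_{\mathbb B}(1+s)\,d\Gamma(v)$, and $\int G\,d\Gamma\ge1/4$. Moreover, $\mathrm E\|G-1-s_S\|_{L^1}\le2e^{-m/2}$. The same statements hold for the target, with $s_T\circ Q^\top$ in place of $s_S$.

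*What the domains have in common.* We have $\psi(\omega)=\psi(z)\otimes\psi(u)\otimes\psi(v)$. Let $\bar\psi=\int\psi(u)\,d\Gamma(u)$ and $\mathbf e=\bar\psi/|\bar\psi|$.

The process $s_T$ depends only on the component of $\xi$ in $\ell^2\otimes\mathbf e\otimes\ell^2$. Its covariance is $\sigma^2|\bar\psi|^2e^{-|x-x'|^2/2}$, which is rotation invariant. Hence $s_T\circ Q^\top$ is independent of $Q$.

Splitting $\psi(u)$ into its parts along and orthogonal to $\mathbf e$ gives
$$s_S(z,u)=s'(z,u)+\sigma\langle\psi(u),\bar\psi\rangle\sum_a\zeta_a\psi_a(z).$$
Here the $\zeta_a$ are the independent standard Gaussian coordinates of $\xi$ in $\ell^2\otimes\mathbf e\otimes\mathbf e$. The process $s'$ depends only on the component of $\xi$ in $\ell^2\otimes\mathbf e^\perp\otimes\mathbf e$. It is therefore independent of $(s_T,Q)$.

*Compressing the common part.* Let $j=\lfloor\log m/(2\log(k+1))\rfloor$. For large $m$ we have $j\ge4$ and $j\ge\log m/(3\log k)$, so $N\le m^{j/8}$. There are at most $(k+1)^j\le\sqrt m$ multi-indices with $|a|<j$.

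Round each corresponding $\zeta_a$ to the nearest point of $m^{-j}\mathbb Z\cap[-m,m]$, and replace all other $\zeta_a$ by zero. Call the rounded list $Z$ and the resulting function $\tilde s_S$. The list takes values in a fixed set $\mathcal Z$ with $\log|\mathcal Z|\le C\sqrt m\log^2m$.

The sum $\sum_{|a|\ge j}\psi_a(z)^2$ is the probability that a Poisson variable of mean $|z|^2$ is at least $j$. It is thus at most $|z|^{2j}$, and $\int|z|^{2j}d\Gamma\le((k+2j)/m)^j\le m^{-j/2}$. Each rounding has expected error at most $m^{-j}$. Therefore
$$\mathrm E\|s_S-\tilde s_S\|_{L^1}\le m^{-j/4}+\sqrt m\,m^{-j}\le2m^{-j/4}.$$

Now give the learner source examples from $\Gamma_{\tilde s_S}$ and target examples from $\Gamma_{s_T\circ Q^\top}$. By (4), the joint law of $Q$ and the samples changes by at most $CNm^{-j/4}\le Cm^{-1/2}$ in total variation. Also measure the target error under $\Gamma$. By (4) with $f=0$, this changes its expectation by at most $C(\sigma+e^{-m/2})\le Cm^{-1/2}$.

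*A short list cannot find $w$.* In the modified experiment, run the learner once for every possible value of $Z$. This gives $|\mathcal Z|$ classifiers, one of which is the actual output. The whole list is determined by $s'$, $s_T\circ Q^\top$ and fresh randomness, so it is independent of $w$.

A fixed classifier $h$ has error $(1-\rho_h(w))/2$, where
$$\rho_h(w)=\int(2h(x)-1)\operatorname{sign}(w\cdot x)\,d\Gamma(x).$$
This function is odd. It is 1-Lipschitz on the sphere, because two halfspaces at angle $\phi$ disagree with probability $\phi/\pi$. Concentration on the sphere [17] gives $\Pr[|\rho_h(w)|>t]\le2e^{-Dt^2/C}$. The expected maximum of $\rho_h(w)$ over the list is therefore at most $C\sqrt{\log|\mathcal Z|/D}\le Cm^{-1/5}$. ∎

For inverse polynomial $\sigma,\tau$ and constant accuracy, Theorems 2 and 3 give sample complexity $m^{\Theta(\log m/\log k)}$ in this range of $k$. For larger $k$, Theorem 2 is already polynomial. It also follows that the exponent in $\Lambda$ can be improved by at most a constant factor.

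## 6 Nonlinear Representations

In this section the maps $x_S$, $x_T$ and $\mathcal R$ may all be nonlinear. The noise step is not needed: $\mu$ can be any distribution on $\mathbb B$.

Some condition must replace width. A representation that outputs only a predicted label is invariant as soon as it predicts each class equally often in both domains. We require instead that the source features do not pile up, which is again a property of unlabeled source data.

### 6.1 Exact invariance

**Theorem 4** *Let $(\mathcal R_\theta)_{\theta\in\mathbb R^P}$ be a family of representations into $\mathbb R^k$, $k\ge1$, such that $\theta\mapsto(U_\theta,V_\theta)$ is locally Lipschitz into $L^1(\mu)$. Almost surely on $\mathcal G$, the following holds for every $\theta$. If $d_{\mathcal H}(\mathcal R_\theta)=0$ and the law of $U_\theta$ has no atoms, then $U_\theta=V_\theta$ almost everywhere. In particular, $\epsilon_T(h)=\epsilon_S(h)$ for every classifier $h$.*

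**Proof:** Suppose that $U_\theta$ has no atoms and differs from $V_\theta$ with positive probability. These properties are the same under $\mu$ and $\nu$. Some open ball $O$ with rational center and radius makes $E=\{U_\theta\in O,\ V_\theta\notin O\}$ an event of positive measure. The law of $U_\theta$ on $E$ has no atoms, so it charges $P+1$ disjoint rational balls $O_i\subset O$.

Let $p_i(z)$ be the distance from $z$ to the complement of $O_i$, and let $f_i=p_i(U_\theta)-p_i(V_\theta)$. On $E$ these functions have disjoint supports of positive measure, so they are linearly independent. The $\psi_a$ span a dense subspace of $L^2(\mu)$ by the Stone–Weierstrass theorem. By (2), the vector $G(\theta)=(\Delta(f_i))_{i\le P+1}$ has nonsingular covariance.

Now fix the balls $O_i$ and an integer $l$. Let $\Theta_l$ be the set of $\theta$ with $|\theta|\le l$ for which this covariance is at least $I/l$. On $\mathcal G$, the map $G$ is Lipschitz on $\{|\theta|\le l\}$ with a deterministic constant.

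Cover $\Theta_l$ by $O(\rho^{-P})$ balls of radius $\rho$ centered in it. A zero of $G$ in such a ball forces $|G|=O(\rho)$ at the center, which has probability $O(\rho^{P+1})$. Letting $\rho\to0$ shows that, almost surely on $\mathcal G$, $G$ has no zero in $\Theta_l$. There are only countably many choices of the balls and of $l$.

Finally, $d_{\mathcal H}(\mathcal R_\theta)=0$ implies that $U_\theta$ and $V_\theta$ have the same law under $\nu$, by the Cramér–Wold theorem. This would give $G(\theta)=0$. ∎

For bounded instances, the theorem covers neural networks with Lipschitz activations and real weights. By a countable union, it covers all such architectures over a fixed activation simultaneously.

### 6.2 Approximate invariance

Fix $\gamma,\varepsilon\in(0,1/2)$ and an integer $P\ge1$, and put $L=\gamma^{-1}\sqrt{\log(P/\varepsilon^2)}$. The *margin error* $\epsilon_S^\gamma(h)$ is the probability that $h$ differs from $y$ somewhere within distance $\gamma$ of $U$. A feature vector is *crowded* if the ball of radius $\gamma$ around it has source probability greater than $\varepsilon^2/P$. Let $\chi(\mathcal R)$ be the probability that $U$ is crowded.

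**Theorem 5** *Fix a family of at most $e^P$ representations into the unit ball of $\mathbb R^k$. Suppose that each source map $U$ is within $\sqrt\varepsilon/L$, on the support of $\mu$, of a polynomial map $F$ of degree at most $q\ge1$ whose coefficients are at most $m^q$ in absolute value. The target maps $V$ may be any measurable functions. With probability at least $1-e^{-P}-2e^{-m/2}$, every $\mathcal R$ in the family and every classifier $h$ satisfy*
$$\epsilon_T(h)\le\epsilon_S^\gamma(h)+C\big(\chi(\mathcal R)+\varepsilon\big)+\sigma^{-1}(mkqL)^{CqL^2}\,d_{\mathcal H}(\mathcal R).$$

**Proof:** Let $\phi(z)=\psi(Lz)$. This is a unit vector of $\ell^2$, it is $L$-Lipschitz in $z$, and $\langle\phi(z),\phi(z')\rangle=e^{-L^2|z-z'|^2/2}$. Put
$$X=\phi(U)-\phi(V),\qquad \alpha=\mathrm E_\mu\langle X,\phi(U)\rangle=\tfrac12\mathrm E_\mu|X|^2.$$
Since $L\gamma\ge1$, on $\mathcal G$ we have $\epsilon_T(h)-\epsilon_S^\gamma(h)\le\Pr_\nu[|U-V|>\gamma]\le C\alpha$. It remains to bound $\alpha$.

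Let $M$ be the Hilbert–Schmidt operator on $\ell^2$ with columns $M_a=\mathrm E_\mu[\psi_a(\omega)X]$. Let $s_*$ be its $2P$-th largest singular value, and let $\Pi$ project onto its first $2P$ left singular vectors. None of these depends on the perturbation.

*Misalignment makes $s_*$ large.* In the formula $\phi(z)=e^{-L^2|z|^2/2}\big((Lz)^a/\sqrt{a!}\big)_a$, truncate both the exponential series and the vector at order $\lceil CL^2\rceil$. By Stirling's formula, the error on $|z|\le2$ is at most $e^{-L^2}\le\sqrt\varepsilon$. Composing with $F$ gives a vector-valued polynomial $p(\omega)=\sum_ap_a\omega^a$ of degree at most $CqL^2$, with
$$|p-\phi(U)|\le2\sqrt\varepsilon\ \text{ on the support of }\mu,\qquad B:=\sum_a\sqrt{a!}\,|p_a|\le(mkqL)^{CqL^2}.$$
Since $\|(I-\Pi)M\|\le s_*$,
$$\mathrm E_\mu\big[e^{-|\omega|^2/2}\langle X,(I-\Pi)p\rangle\big]=\sum_a\sqrt{a!}\,\langle(I-\Pi)M_a,p_a\rangle\le Bs_*.$$
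Write $(I-\Pi)p=\phi(U)-\Pi\phi(U)+(I-\Pi)(p-\phi(U))$, and note that $\langle X,\phi(U)\rangle\ge0$. By Cauchy–Schwarz, the left side above is at least
$$\frac\alpha2-\sqrt{2\alpha}\,\Big(\sqrt{\mathrm E_\mu|\Pi\phi(U)|^2}+2\sqrt\varepsilon\Big).$$

Let $\Sigma=\mathrm E_\mu\big[\phi(U)\otimes\phi(U)\,1[U\text{ is not crowded}]\big]$. Its squared Hilbert–Schmidt norm is the integral of $e^{-L^2|U-U'|^2}$ over independent uncrowded pairs. On $\mathcal G$ this is at most $3\varepsilon^2/P+e^{-L^2\gamma^2}=4\varepsilon^2/P$. Hence
$$\mathrm E_\mu|\Pi\phi(U)|^2\le3\chi+\operatorname{tr}(\Pi\Sigma)\le3\chi+\sqrt{2P}\,\|\Sigma\|_{\rm HS}\le3\chi+3\varepsilon.$$
Combining these estimates gives $\alpha\le4Bs_*+C(\chi+\varepsilon)$.

*Invariance makes $s_*$ small.* We have $\Delta(X)=\mathrm E_\mu X+\sigma M\xi$. Along the first $2P$ left singular vectors, its coordinates are independent Gaussians with standard deviation at least $\sigma s_*$. Thus $\Pr[|\Delta(X)|<\sigma s_*/4]\le5^{-2P}$. By a union bound, $|\Delta(X)|\ge\sigma s_*/4$ throughout the family, except with probability $e^{-P}$.

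For $\zeta\sim N(0,L^2I_k)$, the Fourier formula for the Gaussian kernel gives
$$|\mathrm E_\nu X|^2=\mathrm E_\zeta\big|\mathrm E_\nu e^{i\zeta\cdot U}-\mathrm E_\nu e^{i\zeta\cdot V}\big|^2\le\mathrm E|\zeta|^2\,d_{\mathcal H}^2=kL^2d_{\mathcal H}^2.$$
The inequality is integration by parts, as in Lemma 2. On $\mathcal G$ we have $|\Delta(X)|\le\frac32|\mathrm E_\nu X|$. Therefore $s_*\le6\sqrt k\,L\,d_{\mathcal H}/\sigma$, which completes the proof. ∎

Here $P$ can be taken to be the number of bits in a network's weights. Source maps that extend holomorphically, with a uniform bound, to the complex ball of radius 2 qualify with $q=O(\log(L/\varepsilon))$, by Taylor expansion. For fixed $\gamma$ and $\varepsilon$, the factor multiplying $d_{\mathcal H}$ is then quasi-polynomial in $m$, $k$ and $P$.

## 7 Discussion and Future Work

Our bounds add a third consideration to the tradeoff in [1] between source error and domain distance. A representation should also be wide, even if one feature suffices to predict the label. The witnesses of Lemma 3 show why: they measure how a misaligned feature co-occurs with the remaining ones. Those features play a role like that of the pivots in structural correspondence learning [5].

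The closest earlier results concern identifiability. Gulrajani and Hashimoto [9] give conditions on third moments under which an invertible linear map between domains is identifiable. Sturma et al. [15] and Timilsina et al. [16] recover shared linear components from unpaired data under independence or variability assumptions. Bhattacharjee et al. [4] give conditions under which unlabeled target data suffice to select a feature map for nearest neighbor prediction.

Goldwasser et al. [8] analyze unsupervised translation in discrete random language models. The idea that random structure in a shared distribution excludes all wrong maps from a small family appears in their work. Playing a net of parameters against a small-ball estimate is familiar from generic embedding theorems [13]. To our knowledge, neither a bound without $\lambda$ that is uniform over learned projections of an arbitrary smoothed distribution, nor the resulting sample complexity, was previously known.

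The results have limits. They need the perturbation, since they are false in the worst case. They are informative when the domains share features exactly or very nearly. The constants in the exponents are large, so the bounds describe scaling and will not give useful numbers at ordinary sample sizes. We do not know whether the factor in Theorem 5 is optimal. Finally, Corollary 1 gives an efficient way to evaluate a representation, but we have no efficient way to find the minimizer. Whether one exists when $k=m^{\Omega(1)}$ is the main question left open.

## 8 Conclusions

We have shown that, in a smoothed model, the two measurable terms of the domain adaptation bound control the third. Minimizing source error and $\mathcal A$-distance over wide linear projections therefore yields a good target classifier without target labels. The number of examples it needs is $m^{O(\log m/\log k)}$, and no algorithm improves the exponent by more than a constant factor. For general finite-dimensional architectures, representations with atomless features that are exactly invariant but misaligned occur with probability zero.
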